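# Minimax Predictive Densities at the Critical α–divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heteroskedastic Gaussian predictive model, the conjugate shrinkage predictive densities all exist up to the order $\alpha_U=1+2\min_i r_i$, where the $r_i$ are the future-to-past variance ratios. We ask how well an arbitrary predictive density can perform at this endpoint, which includes the prediction of an independent replicate under Pearson's $\chi^2$ loss. For a common ratio, we determine the minimax log-risk over every compact parameter set, up to dimension-free constants. It is the logarithm of the largest Wills functional per vertex among polytopes in the convex hull of the set. For convex sets this separates three regimes: local entropy governs prediction below $\alpha_U$, a global quantity governs it at $\alpha_U$, and the squared radius governs it above. We also characterize the minimax log-risk over convex sets for arbitrary bounded ratios and $1<\alpha\le\alpha_U$. The bounds are attained by Gaussian densities truncated to a polar body. At the critical order, every Gaussian predictive density can be exponentially worse, however it is tuned.

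**MSC2020 subject classifications:** Primary 62C20; secondary 62G07, 52A23.

**Keywords:** predictive density, α-divergences, minimax risk, shrinkage, Wills functional, metric entropy.

## 1 Introduction

A predictive density estimate (prde) uses past observations to assign a distribution to future ones. In Gaussian models under Kullback–Leibler (KL) loss, the theory closely follows that of quadratic estimation. Shrinkage improves on the best invariant rule [8, 5], and minimax risks are known over ellipsoids [19] and sparse classes [16]. Ghosh et al. [7], L'Moudden and Marchand [10] and Maruyama et al. [11] obtained domination results for α-divergences with $|\alpha|\le1$.

George, Mukherjee and Yano [6] calibrate conjugate shrinkage prdes on the larger range $\alpha\le\alpha_U=1+2\min_i r_i$. Its endpoint is singular: at $\alpha_U$, one of their predictive variances tends to zero as the prior becomes flat. It is also a natural case, since Pearson's $\chi^2$ loss ($\alpha=3$) with equal past and future variances lies exactly there. We ask: *what feature of the parameter set determines how well one can predict at $\alpha_U$?*

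Here is the answer for Pearson's loss. Let $X,Y$ be independent $N(\theta,I_n)$ vectors, and let $\theta$ range over any compact set with convex hull $K$. Let $W$ be the Wills functional, which for a convex set is a weighted sum of its intrinsic volumes. Then, for an absolute constant $C$,

$$
\mathcal W\ \le\ 1+\inf_{\hat p}\sup_\theta\mathbb E_\theta\!\int\frac{(\hat p-p_\theta)^2}{p_\theta}\ \le\ (e\mathcal W)^C,
\qquad
\mathcal W=\sup_{S\subset K\text{ finite}}\frac{W(\operatorname{conv}S)}{|S|}.
$$

For a common variance ratio and a convex set, our results give the following orders for the minimax log-risk. No constant depends on the dimension or on the set.

| Order | Governing quantity | Ball of radius $\rho\ge\sqrt{2n}$ |
|---|---|---|
| $1<\alpha<\alpha_U$ | minimax quadratic risk | $n$ |
| $\alpha=\alpha_U$ | log Wills functional per vertex | $n\log(\rho^2/n)$ |
| $\alpha>\alpha_U$ | squared circumradius | $\rho^2$ |

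Thus the parallel with quadratic estimation holds up to $\alpha_U$ and fails there.

The closest general results concern other problems. Neykov [17] characterized the minimax quadratic risk over convex sets by local entropy. Mourtada [15] identified $\log W$ as the minimax regret of Gaussian universal coding, and characterized minimax redundancy by global entropy. Up to constants, our quantity lies between his two. Merhav [13] bounded exponential moments of quadratic error from below and studied the exponents at which they become infinite. Bondaschi and Gastpar [2] gave a capacity formula for Rényi prediction in the opposite direction, corresponding to $\alpha<-1$. We know of no earlier minimax characterization at $\alpha_U$. Our main external tool is the entropy duality theorem of Artstein, Milman and Szarek [1].

## 2 Predictive Set-up

**Predictive Sequence Model.** Given $\theta\in\mathbb R^n$, the past $X_i\sim N(\theta_i,\sigma_i^2)$ and the future $Y_i\sim N(\theta_i,\nu_i^2)$ are all independent. The variances are known, and $r_i=\nu_i^2/\sigma_i^2$. Throughout, $\alpha>1$ and $\beta=(\alpha-1)/2$.

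Multiplying coordinate $i$ by $\sqrt\beta/\nu_i$ leaves divergences unchanged and gives

$$
X\sim N\big(\theta,(I+D)^{-1}\big),\qquad Y\sim N(\theta,\beta I),\qquad D=\operatorname{diag}(d_i),\quad d_i=r_i/\beta-1.
$$

We use these units from now on, and write $f_\theta$ and $p_\theta$ for the densities of $X$ and $Y$. The condition $\alpha\le\alpha_U$ is $D\ge0$. The case $D=0$ is that of a common ratio with $\alpha=\alpha_U$; the $\sigma_i$ remain arbitrary.

**Loss Function.** Let $R_\alpha$ be the α-divergence risk of [6], and let $c_\alpha=(1-\alpha^2)/4$. Then

$$
A(\theta,\hat p):=1-c_\alpha R_\alpha(\theta,\hat p)=\mathbb E_\theta\int\hat p(y\mid X)^{1+\beta}p_\theta(y)^{-\beta}\,dy\ \ge1.
$$

As in [6], we work with the log-risk $H=\log A$. Its minimax value over a nonempty compact set $\Theta$ is

$$
\mathcal H(\Theta)=\inf_{\hat p}\sup_{\theta\in\Theta}H(\theta,\hat p),
$$

where the infimum is over all prdes. The minimax quadratic risk is $M(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta(X)-\theta|^2$.

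**Geometric Quantities.** Let $B$ be the Euclidean unit ball, and let $g$ be a standard normal vector with density $\phi$. For compact $P$, let $N(P,\varepsilon)$ be its covering number by balls of radius $\varepsilon$, and put $w(P)=\mathbb E\max_{q\in P}\langle q,g\rangle$. The Wills functional, in its Gaussian normalization [18, 15], is

$$
W(P)=\int\max_{q\in P}\phi(x-q)\,dx=\mathbb E\exp\max_{q\in P}\big\{\langle q,g\rangle-|q|^2/2\big\}.
$$

It is translation invariant, monotone, and subadditive over unions. With $\|\theta\|_D^2=\sum_i|d_i|\theta_i^2$, define for compact convex $K$

$$
V_D(K)=\sup_{S\subset K}\Big\{\log\frac{W(\operatorname{conv}S)}{|S|}-\frac12\max_{s,s'\in S}\|s-s'\|_D^2\Big\},
$$

where $S$ is finite and nonempty. Write $V=V_0$. Clearly $0\le V_D\le V\le\log W$.

Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha$ and may change from line to line.

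## 3 Truncated Shrinkage Densities and Their Calibration

For $\alpha>1$, the loss is driven by predictive mass placed where $p_\theta$ is very small. Conjugate prdes control this mass by reducing their variances, at a cost in every coordinate. We instead remove the tails only in the directions in which the estimate can be wrong.

Fix a compact convex set $P$ containing $0$, and put $h=1+\log W(P)$. The first lemma bounds the cost of truncation.

**Lemma 3.1.** *There is an absolute constant $\kappa$ such that*
$$\Pr\Big(\max_{q\in P}|\langle q,g\rangle|\le\kappa h\Big)\ge e^{-\kappa h}.$$

Define a truncation set and a closed convex penalty by

$$
T=\Big\{v:\max_{q\in P}|\langle q,v\rangle|\le\kappa\sqrt\beta\,h\Big\},\qquad
\psi(q)=h\inf\{s^2:s>0,\ q\in sP\},
$$

with $\inf\emptyset=\infty$. Let $\gamma=\int_Tp_0$, so that $\gamma\ge e^{-\kappa h}$. Our prde is

$$
\hat p[P](y\mid x)=\frac{p_0(y-\hat\theta)\,1_T(y-\hat\theta)}{\gamma},\qquad
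\hat\theta=\arg\min_q\Big\{\tfrac12|(I+D)x-q|^2+\psi(q)\Big\}.
$$

**Theorem 3.2.** *If $D\le0$, then for all $\theta\in\mathbb R^n$ and $s\ge1$,*

$$
H(\theta,\hat p[P])\le\frac12\|\theta\|_D^2+Cs^2h+\frac{1+\beta}{2}\operatorname{dist}(\theta,sP)^2.
$$

The set $P$ plays the role of a hyper-parameter. Taking it to be the whole parameter set can be wasteful: the unit ball has bounded minimax log-risk, but $\log W(B)$ is of order $\sqrt n$. The right choice is the convex hull of a net.

**Lemma 3.3.** *Let $K$ be compact and convex, and put $v=V(K)+2$. Every maximal $16\sqrt v$-separated set $S\subset K$ satisfies*

$$
K\subset S+16\sqrt v\,B,\qquad \log|S|\le3v,\qquad \log W(\operatorname{conv}S)\le4v.
$$

These results are proved in Sections 7.2–7.4.

## 4 Theory Results

Our first result requires no convexity of the parameter set. Let $\rho_D=\min_z\max_{\theta\in\Theta}\|\theta-z\|_D$.

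**Theorem 4.1.** *Let $\Theta\subset\mathbb R^n$ be compact, with convex hull $K$. If $D=0$, then $\mathcal H(\Theta)=\mathcal H(K)$ and*

$$
V(K)\le\mathcal H(\Theta)\le C\{1+V(K)\}.
$$

*More generally, if $D\le0$, then*

$$
\max\{\rho_D^2/2,\ V(K)\}\le\mathcal H(\Theta)\le\rho_D^2/2+C\{1+V(K)\}.
$$

At the critical order, a nonconvex restriction such as sparsity therefore helps only through its convex hull. Beyond that order, the squared radius enters with the exact coefficient $1/2$. The prde $p_z$ that ignores the data has

$$
H(\theta,p_z)=(1+\beta)|\theta-z|^2/2. \tag{4.1}
$$

Hence, for a fixed common ratio and $\alpha>\alpha_U$, $\mathcal H(\Theta)$ is comparable to the squared Euclidean circumradius.

With unequal ratios, only some coordinates are critical at $\alpha_U$, and others may be arbitrarily close to critical. The next result covers all such configurations.

**Theorem 4.2.** *Suppose $0\le d_i\le\bar d$ for all $i$. For every compact convex $K$,*

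$$
\max\{M(K)/2,\ V_D(K)\}\le\mathcal H(K)\le C\{M(K)+V_D(K)\},
$$

*where $C$ depends only on $\alpha$ and $\bar d$.*

**Corollary 4.3.** *If also $d_i\ge\underline d>0$ for all $i$, then $M(K)/2\le\mathcal H(K)\le CM(K)$, where $C$ depends only on $\alpha,\underline d,\bar d$.*

To interpret $V$, consider the global entropy

$$
\mathcal E(K)=\inf_{\varepsilon>0}\{\varepsilon^2+\log N(K,\varepsilon)\},
$$

which measures the minimax redundancy of coding a $N(\theta,I)$ observation [15].

**Proposition 4.4.** *For compact convex $K$, with $\mathcal E=\mathcal E(K)$ and an absolute constant $C$,*

$$
\mathcal E/259-2\le V(K)\le\min\big\{\mathcal E+n/4,\ C(1+\mathcal E)\log^3(2+\mathcal E)\big\}.
$$

Up to logarithms, critical prediction after seeing $X$ is thus as hard as coding $X$ with no data. The power of the logarithm is inherited from Milman and Szarek [14]. We do not claim it is optimal, and no other result here depends on it.

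## 5 Examples

**Euclidean balls.** Let $K=\rho B$ with $\rho^2\ge2n$. For $0\le d_i\le\bar d$, the standard quadratic bound gives $M(K)\asymp n$. Volume estimates give $\mathcal E(K)\asymp n\log(\rho^2/n)$. Section 4 then yields the table in Section 1.

Suppose instead that $m\ge1$ coordinates have $d_i=0$ and the others have $d_i\in[\underline d,\bar d]$. Then $\mathcal H(K)\asymp n+m\log(\rho^2/m)$. For the lower bound, apply Theorem 4.2 with $S$ in the critical coordinates. For the upper bound, enclose $K$ in a product of two balls and note that log-risks of product prdes add.

**One-sparse means.** Call a prde *Gaussian* if $\hat p(\cdot\mid x)$ is a normal density for each $x$. Its mean and covariance may depend arbitrarily on $x$, so this includes every data-driven tuning of the class in [6].

**Proposition 5.1.** *Let $D=0$ and $\Theta=\{\pm\rho e_i:1\le i\le n\}$. Then $\mathcal H(\Theta)\le C(1+\rho\sqrt{\log 2n})$, whereas every Gaussian prde satisfies*

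$$
\max_{\theta\in\Theta}H(\theta,\hat p)\ge\frac{n\beta}{2}\log\Big(1+\frac{\rho^2}{n(1+\beta)}\Big).
$$

For Pearson's loss and $\rho=\sqrt n$, every Gaussian prde has maximum $\chi^2$ risk at least $(3/2)^{n/2}-1$. Truncation achieves $\exp(C\sqrt{n\log n})$.

**An exact solution.** For quadratic estimation of a normal mean in $[-\rho,\rho]$, the endpoint prior is least favourable only for $\rho$ up to about $1.05$ [3]. At the critical order there is no such restriction.

**Proposition 5.2.** *Let $D=0$. For every $n$ and $\rho>0$, the Bayes prde for the uniform prior on the sphere of radius $\rho$ is minimax over $\rho B$. For $n=1$ and $\alpha=3$, the minimax $\chi^2$ risk is asymptotic to $4\rho^2/\pi^2$ as $\rho\to\infty$.*

## 6 Discussion and Future Work

The order $\alpha_U$ enters [6] as an existence condition for conjugate rules. Our results show that it marks a transition for all rules. The proofs also apply to the exponential quadratic criterion of [13]. For $X\sim N(\theta,I)$ and compact convex $K$, the minimax value of $\log\mathbb E_\theta\exp(|\hat\theta-\theta|^2/2)$ lies between $V(K)$ and $C\{1+V(K)\}$; see Section 7.5.

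For unequal ratios, the range $1+2\min_ir_i<\alpha<1+2\max_ir_i$ is not covered. There $D$ is indefinite, and its positive and negative directions can cancel. We also leave open sharp constants for general sets and efficient computation of the prdes.

## 7 Proofs

### 7.1 Preliminaries

Expanding the Gaussian densities shows that, for fixed $x,y,z$,

$$
f_\theta(x)\,p_\theta(y)^{-\beta}\exp\{(\theta-z)^\top D(\theta-z)/2\}
$$

is the exponential of an affine function of $\theta$. Therefore, for every prde,

$$
\theta\mapsto A(\theta,\hat p)\exp\{(\theta-z)^\top D(\theta-z)/2\}\quad\text{is convex.} \tag{7.1}
$$

Also, $A$ is convex in $\hat p$. We may thus use auxiliary randomization, since averaging it out cannot increase the risk.

We need three known properties of $W$; see also [15]. For compact convex $P$,

$$
\log W(P)\le w(P),\qquad \log W(uP)\le u\log W(P)\quad(u\ge1). \tag{7.2}
$$

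The first is McMullen's inequality [12, 18]. For the second, $\operatorname{dist}(x,uP)$ is jointly convex in $x$ and $u\ge0$. By Prékopa's theorem, $\log W(uP)$ is concave in $u$, and it vanishes at $0$.

Third, if $S$ consists of $m$ points at mutual distances at least $\varepsilon$, then

$$
\varepsilon^2\ge8\log m\quad\Longrightarrow\quad W(S)\ge m/2. \tag{7.3}
$$

Indeed, $W(S)$ is the sum over $s\in S$ of the probability that $s$ is the point of $S$ nearest to $s+g$. Each such probability is at least $1-\frac m2e^{-\varepsilon^2/8}$.

Finally, the centres of a cover of a closed convex set may be projected onto that set without increasing the covering radius.

### 7.2 Proof for Lemma 3.1

The argument follows the link between entropy and small balls of Kuelbs and Li [9]. Its first two estimates are versions of bounds in [15]. We use Theorem 1 of [1] in the following form.

*There are absolute constants $c_1,c_2$ such that, for every origin-symmetric convex body $L$ with polar $L^\circ$, the ball $B$ is covered by at most $N(L,1)^{c_2}$ translates of $c_1L^\circ$.*

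The case $P=\{0\}$ is trivial. Otherwise put $L=P-P$ and work in its linear span.

Let $S$ be a maximal $4\sqrt h$-separated subset of $P$. Applying (7.3) with $m=\lfloor2W(P)\rfloor+1\le e^{2h}$ shows that $|S|\le2W(P)\le e^h$. Hence $N(L,8\sqrt h)\le e^{2h}$. By duality, $B$ is covered by at most $e^{2c_2h}$ translates of $8c_1\sqrt h\,L^\circ$.

For $s\in S$, let

$$
F_s(g)=\max\{\langle q-s,g\rangle:q\in P,\ |q-s|\le5\sqrt h\}.
$$

Since $\mathbb Ee^{F_s(g)}\le e^{25h/2}W(P)$, Jensen's inequality gives $\mathbb E\max_sF_s(g)\le15h$. If $q,q'\in P$ and $|q-q'|\le\sqrt h$, both lie within $5\sqrt h$ of one point $s\in S$. Then $\langle q-q',g\rangle\le F_s(g)+F_s(-g)$, so $w(L\cap\sqrt hB)\le30h$.

By Markov's inequality, with probability at least $1/2$,

$$
g\in60h\,(L\cap\sqrt hB)^\circ\subset60hL^\circ+60\sqrt h\,B.
$$

The last set is covered by at most $e^{2c_2h}$ translates of $(60+480c_1)hL^\circ$. By Anderson's inequality, no translate has greater Gaussian measure than the centred one. That measure is therefore at least $e^{-2c_2h}/2$. Since $\pm P\subset L$ and $h\ge1$, the lemma follows. ∎

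### 7.3 Proof for Theorem 3.2

For $v\in T$ and any $q$,

$$
|\langle v,q\rangle|\le\kappa\sqrt{\beta h\psi(q)}\le\kappa^2\beta h/2+\psi(q)/2.
$$

Write $\theta=q+\delta$, where $q$ is the point of $sP$ nearest to $\theta$. Then $\psi(q)\le s^2h$. Substituting $y=\hat\theta+v$ gives

$$
\begin{aligned}
\int\hat p^{1+\beta}p_\theta^{-\beta}\,dy
&=\gamma^{-1-\beta}e^{|\hat\theta-\theta|^2/2}\int_Tp_0(v)e^{\langle v,\hat\theta-q-\delta\rangle}\,dv\\
&\le\exp\Big\{Ch+\tfrac12|\hat\theta-\theta|^2+\tfrac12\psi(\hat\theta)+\tfrac12\psi(q)+\tfrac\beta2|\delta|^2\Big\}.
\end{aligned} \tag{7.4}
$$

Put $u=(I+D)x$. As $D\le0$,

$$
f_\theta(x)/f_0(x)=\exp\{\langle u,\theta\rangle-|\theta|^2/2+\|\theta\|_D^2/2\}.
$$

The vector $u-\hat\theta$ is a subgradient of $\psi$ at $\hat\theta$, so $\langle u-\hat\theta,q-\hat\theta\rangle\le\psi(q)-\psi(\hat\theta)$. Consequently,

$$
\begin{aligned}
\langle u,\theta\rangle-\tfrac12|\theta|^2+\tfrac12|\hat\theta-\theta|^2
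&=\langle u-\hat\theta,q+\delta\rangle+\tfrac12|\hat\theta|^2\\
&\le\psi(q)-\psi(\hat\theta)+\langle u,\delta\rangle+\langle\hat\theta,u-\delta\rangle-\tfrac12|\hat\theta|^2.
\end{aligned}
$$

Define the convex function $F(u)=\sup_a\{\langle a,u\rangle-|a|^2/2-\psi(a)/2\}$. Integrating (7.4) against $f_\theta$ now yields

$$
A(\theta,\hat p)\le\exp\Big\{Ch+\tfrac12\|\theta\|_D^2+\tfrac32\psi(q)+\tfrac\beta2|\delta|^2\Big\}\ \mathbb E\,e^{\langle U,\delta\rangle+F(U-\delta)},
$$

where $U\sim N(0,I+D)$. The integrand is convex in $U$, so adding independent $N(0,-D)$ noise can only increase its expectation. The expectation is thus at most

$$
\mathbb E\,e^{\langle g,\delta\rangle+F(g-\delta)}=e^{|\delta|^2/2}\,\mathbb Ee^{F(g)}.
$$

Split the supremum defining $F$ according to $h(j-1)^2\le\psi(a)\le hj^2$. By (7.2) and $h\ge1$,

$$
\mathbb Ee^{F(g)}\le\sum_{j\ge1}e^{-h(j-1)^2/2}W(jP)\le\Big(\sum_{j\ge1}e^{j-(j-1)^2/2}\Big)^h\le e^{Ch}.
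$$

Combining these bounds proves the theorem. ∎

### 7.4 Proof for Lemma 3.3

The idea is that a large separated set has a small subset with many separated midpoints. Put $\varepsilon=16\sqrt v$ and $m=\lfloor4e^{V(K)}\rfloor+1\le e^v$. Suppose that an $\varepsilon$-separated set $S\subset K$ has at least $m^3$ points.

Choose any $S_1\subset S$ of size $m$. Build $S_2\subset S$ one point at a time, avoiding the open balls of radius $\varepsilon/2$ centred at $s+a-a'$, where $a,a'\in S_1$ and $s$ is already in $S_2$. Each ball contains at most one point of $S$. While $|S_2|<m$ there are fewer than $m^3$ balls, so we can reach $|S_2|=m$.

The $m^2$ midpoints $(a+s)/2$, with $a\in S_1$ and $s\in S_2$, are $\varepsilon/4$-separated. Since $(\varepsilon/4)^2\ge8\log m^2$, (7.3) gives

$$
e^{V(K)}\ge\frac{W(\operatorname{conv}(S_1\cup S_2))}{2m}\ge\frac m4>e^{V(K)},
$$

a contradiction. Hence $\log|S|\le3v$. Maximality gives the covering property, and $\log W(\operatorname{conv}S)\le V(K)+\log|S|\le4v$. ∎

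### 7.5 Proof for Theorem 4.1 and the Lower Bound in Theorem 4.2

Let $\mu(x)$ be the mean of $\hat p(\cdot\mid x)$. If it does not exist, the loss is infinite for every $\theta$, and we set $\mu(x)=0$. Jensen's inequality and the bound $\mathrm{KL}(\hat p\,\|\,p_\theta)\ge|\mu-\theta|^2/(2\beta)$ give

$$
A(\theta,\hat p)\ge\mathbb E_\theta\exp\{|\mu(X)-\theta|^2/2\}. \tag{7.5}
$$

Another application of Jensen's inequality gives $\mathcal H\ge M/2$.

Suppose $D\ge0$. Take a finite set $S\subset K$ and a point $z\in S$. The function

$$
\ell(x,\theta)=f_\theta(x)\exp\{|\mu(x)-\theta|^2/2+\|\theta-z\|_D^2/2\}
$$

is log-affine in $\theta$ and is at least $f_\theta(x)$. Therefore

$$
\sum_{s\in S}\int\ell(x,s)\,dx\ge\int\max_{\theta\in\operatorname{conv}S}f_\theta(x)\,dx\ge W(\operatorname{conv}S).
$$

For the last step, convolve the maximum with $N(0,I-(I+D)^{-1})$. Its integral is unchanged, and the result dominates $\phi(x-\theta)$ for every $\theta\in\operatorname{conv}S$. Together with (7.5), this proves $\mathcal H(K)\ge V_D(K)$.

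If $D=0$, (7.1) shows that every prde has the same maximum risk over $\Theta$ and $K$. Hence $\mathcal H(\Theta)=\mathcal H(K)\ge V(K)$. If $D\le0$, the observation can be generated by adding noise to the observation with $D=0$. Thus $\mathcal H(\Theta)\ge V(K)$ still holds.

Continue with $D\le0$. The circumcentre of the compact set $(-D)^{1/2}\Theta$ is a convex combination of its farthest points. So some $z\in K$ attains $\rho_D$ and is a convex combination of points $\theta_j\in\Theta$ with $\|\theta_j-z\|_D=\rho_D$. By (7.1),

$$
1\le A(z,\hat p)\le e^{-\rho_D^2/2}\max_jA(\theta_j,\hat p).
$$

This proves $\mathcal H(\Theta)\ge\rho_D^2/2$.

For the upper bound, translate $z$ to $0$ and choose the set $S$ of Lemma 3.3 to contain $0$. Theorem 3.2 with $P=\operatorname{conv}S$ and $s=1$ completes the proof. ∎

### 7.6 Proofs for Theorem 4.2 and Corollary 4.3

Here constants may also depend on $\bar d$, which we take to be at least $1$. Put $M=M(K)$, $\varepsilon_0^2=8(1+M)$ and $k=1+M+V_D(K)$. We use the excess precision $D$ to localize $\theta$, and then apply the critical rule.

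**Local covers.** Let $z\in K$, and suppose $K\cap(z+2\varepsilon_0B)$ contains $m\ge2$ points that are $\varepsilon_0$-separated. Fano's inequality, used as in [17], gives

$$
M\ge\frac{\varepsilon_0^2}{4}\Big(1-\frac{2(1+\bar d)\varepsilon_0^2+\log2}{\log m}\Big).
$$

Hence $\log m\le C(1+M)$. Contracting towards $z$ gives the same bound with any $\varepsilon\ge\varepsilon_0$ in place of $\varepsilon_0$. Repeated halving of radii then yields

$$
\log N\big(K\cap(z+\rho B),\varepsilon\big)\le C(1+M)\log(2+\rho/\varepsilon),\qquad\varepsilon\ge\varepsilon_0. \tag{7.6}
$$

For $u\ge1$, let $K_{z,u}=\{\theta\in K:\|\theta-z\|_D\le u\sqrt k\}$. By definition, $V(K_{z,1})\le V_D(K)+2k\le3k$. Lemma 3.3 covers $K_{z,1}$ by at most $e^{15k}$ balls of radius $36\sqrt k$.

By convexity, $K_{z,u}\subset z+u(K_{z,1}-z)$. So $K_{z,u}$ is covered by at most $e^{15k}$ balls of radius $36u\sqrt k$, which we centre in $K$. Refining these by (7.6), we obtain a $3\sqrt k$-net $S_{z,u}\subset K_{z,u}$ containing $z$, with

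$$
\log|S_{z,u}|\le Ck\log(2u). \tag{7.7}
$$

Put $P_{z,u}=\operatorname{conv}S_{z,u}-z$. Since $z+(S_{z,u}-z)/u\subset K_{z,1}$, (7.2) gives

$$
\log W(P_{z,u})\le u\{3k+\log|S_{z,u}|\}\le Cku\log(2u). \tag{7.8}
$$

What matters below is that this grows more slowly than $u^2$.

**A pilot estimate.** Let $X'\sim N(\theta,I)$ and $X''\sim N(D^{1/2}\theta,I)$ be independent. The statistic $(I+D)^{-1}(X'+D^{1/2}X'')$ is sufficient and has the law of $X$. Thus the pair can be generated from $X$ by randomization.

Let $Z$ be a maximal subset of $K$ whose pairwise $\|\cdot\|_D$-distances exceed $\lambda=6\sqrt{\bar dk}$. A Euclidean ball of radius $3\sqrt k$ contains at most one point of $Z$. So $Z$ is finite, and (7.7) gives $|Z\cap K_{\theta,j}|\le e^{Ck\log(2j)}$ for $\theta\in K$ and $j\ge1$.

Let $\hat z$ minimize $|X''-D^{1/2}z|$ over $Z$. Fix $\theta\in K$, and choose $z_0\in Z$ with $a_0=\|z_0-\theta\|_D\le\lambda$. For $z\in Z$ put $a=\|z-\theta\|_D$. With $g=X''-D^{1/2}\theta$, the event $\hat z=z$ implies

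$$
2\langle g,D^{1/2}(z-z_0)\rangle\ge a^2-a_0^2.
$$

Since $\|z-z_0\|_D\le a+a_0$, its probability is at most $e^{-(a-a_0)_+^2/8}\le e^{\lambda^2/8-a^2/16}$. Summing over shells and using $k\ge1$,

$$
\mathbb E_\theta e^{\|\hat z-\theta\|_D^2/32}\le e^{\lambda^2/8}\sum_{j\ge1}e^{Ck\log(2j)-k(j-1)^2/32}\le e^{Ck}. \tag{7.9}
$$

**The prde.** Given $\hat z=z$, use $\hat p[P_{z,u}](y-z\mid X'-z)$, constructed for $D=0$. Put $s=\max\{1,\|\theta-z\|_D/(u\sqrt k)\}$. Then $z+(\theta-z)/s\in K_{z,u}$, so

$$
\operatorname{dist}(\theta-z,sP_{z,u})\le3s\sqrt k.
$$

By independence, Theorem 3.2 and (7.8), the conditional log-risk is at most

$$
C_1s^2ku\log(2u)\le C_1ku\log(2u)+\frac{C_1\log(2u)}{u}\|\theta-z\|_D^2,
$$

where $C_1$ does not depend on $u$. Fix $u$ with $C_1\log(2u)/u\le1/32$. Exponentiating and applying (7.9) gives $\mathcal H(K)\le Ck$.

It remains to remove the $1$ from $k$. If $K$ has diameter $\Delta$, the two-point bound gives $M\ge c\min(1,\Delta^2)$. For $\Delta\ge1$ this absorbs the $1$. For $\Delta<1$, (4.1) gives $\mathcal H(K)\le CM$. This proves Theorem 4.2.

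**The corollary.** Let $S\subset K$ be finite with Euclidean diameter $\rho$, and take $z\in S$. Put $\varepsilon=\max\{\rho\sqrt{\underline d/2},\varepsilon_0\}$. By (7.6), $K\cap(z+\rho B)$ contains an $\varepsilon$-net of $m$ points with $\log m\le C(1+M)$, where $C$ now also depends on $\underline d$.

Split each point of $S$ into a net point and a remainder. By (7.2) and the Gaussian maximal inequality,

$$
\log W(\operatorname{conv}S)\le\rho\sqrt{2\log m}+\varepsilon\sqrt{2\log|S|}\le\rho\sqrt{2\log m}+\varepsilon^2/2+\log|S|.
$$

The expression defining $V_D(K)$ is therefore at most

$$
\rho\sqrt{2\log m}-\underline d\rho^2/4+\varepsilon_0^2/2\le2\underline d^{-1}\log m+\varepsilon_0^2/2\le C(1+M).
$$

Apply Theorem 4.2 and remove the $1$ as before. ∎

### 7.7 Proof for Proposition 4.4

Lemma 3.3 gives $\mathcal E\le259\{V(K)+2\}$. Subadditivity and (7.2) give

$$
V(K)\le\log W(K)\le\log N(K,\varepsilon)+\varepsilon\sqrt n.
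$$

Since $\varepsilon\sqrt n\le\varepsilon^2+n/4$, it follows that $V(K)\le\mathcal E+n/4$.

For the remaining bound we use the following theorem of [14], recorded as Proposition 5 of [1].

*If $L\subset RB$, $R\ge2$, is an origin-symmetric convex hull of at most $e^t$ points and $N(L,1)\le e^t$, then $w(L\cap B)\le C\sqrt t\log^3R$ for an absolute constant $C$.*

Put $k=1+\mathcal E$. Choose a $\sqrt k$-net $S\subset K$ with $|S|\le e^k$, and set $P=\operatorname{conv}S$ and $L=(P-P)/(2\sqrt k)$. Both $N(L,1)$ and the number of vertices of $L$ are at most $e^{2k}$.

Let $m=\lceil2k\rceil$. We claim that $L\subset F+6mB$ for some subspace $F$ of dimension at most $m$. Otherwise, choose $m$ points of $L$, each farther than $6m$ from the span of its predecessors. With $0$, they span a simplex of $m$-dimensional volume greater than $(6m)^m/m!\ge6^m$. The covering bound limits this volume to $e^{2k}2^m<6^m$, a contradiction.

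Apply the cited theorem to the projection of $L$ onto $F^\perp$. The component in $F$ contributes at most $\sqrt m$, so $w(L\cap B)\le C\sqrt k\log^3(2k)$.

The sets $P\cap(s+\sqrt kB)$, $s\in S$, cover $P$, and each lies in $s+2\sqrt k(L\cap B)$. Hence $\log W(P)\le Ck\log^3(2k)$. Translate so that $0\in P$. Theorems 4.1 and 3.2, with $D=0$ and $\alpha=3$, give

$$
V(K)\le\mathcal H(K)\le Ck\log^3(2k).\qquad∎
$$

### 7.8 Proofs for Propositions 5.1 and 5.2

The upper bound in Proposition 5.1 follows from Theorem 4.1 and $V(K)\le w(K)\le\rho\sqrt{2\log2n}$.

For the lower bound, write $\hat p(\cdot\mid x)=N(\mu,\beta\Sigma)$, and let $s_j$ be the eigenvalues of $\Sigma$. The loss is infinite unless all $s_j<1+1/\beta$. In that case,

$$
\log\int\hat p^{1+\beta}p_\theta^{-\beta}=\sum_j\Big\{-\frac\beta2\log s_j-\frac12\log(1+\beta-\beta s_j)\Big\}+\frac12(\mu-\theta)^\top Q(\mu-\theta),
$$

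where

$$
Q=(1+\beta)\{(1+\beta)I-\beta\Sigma\}^{-1}\ge I+\beta\Sigma/(1+\beta).
$$

Each summand is at least $\frac\beta2(s_j-1-\log s_j)$. The average of the quadratic term over $\Theta$ is at least $\rho^2\operatorname{tr}Q/(2n)$. Changing measure to $f_0$ and applying Jensen's inequality gives

$$
H(\theta,\hat p)\ge-\rho^2/2+\mathbb E_0\log\int\hat p^{1+\beta}p_\theta^{-\beta}.
$$

With $a=\rho^2/\{n(1+\beta)\}$, the average log-risk over $\Theta$ is therefore at least

$$
\frac\beta2\,\mathbb E_0\sum_j\{(1+a)s_j-1-\log s_j\}\ge\frac{n\beta}{2}\log(1+a).
$$

This proves Proposition 5.1.

For Proposition 5.2, let $\pi$ be uniform on the sphere and put $G(x,y)=\int f_\theta(x)p_\theta(y)^{-\beta}\pi(d\theta)$. The function $G^{-1/\beta}$ is integrable in $y$, and by Hölder's inequality the Bayes prde is proportional to it [4]. This prde is orthogonally equivariant, so its risk is constant on the sphere. By (7.1) its risk is no larger inside. Its maximum risk thus equals its Bayes risk, and it is minimax.

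For $n=\beta=1$, we have $G(x,y)=e^{(y^2-x^2)/2}\cosh\{\rho(x-y)\}$. Substituting $x=\rho\xi$ and $x-y=t/\rho$ gives

$$
e^{\mathcal H([-\rho,\rho])}=\int\frac{dx}{\int G(x,y)^{-1}dy}
=\rho^2\int_{\mathbb R}\Big(\int_{\mathbb R}\frac{e^{\xi t-t^2/(2\rho^2)}}{\cosh t}\,dt\Big)^{-1}d\xi.
$$

As $\rho\to\infty$, the inner integral increases to $\pi/\cos(\pi\xi/2)$ for $|\xi|<1$, and to infinity otherwise. The outer integral is finite at $\rho=1$ by (4.1). By dominated convergence it tends to

$$
\frac1\pi\int_{-1}^1\cos(\pi\xi/2)\,d\xi=\frac4{\pi^2}.
$$

Since the $\chi^2$ risk is $A-1$, the result follows. ∎
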